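\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Exact Communication Rate of Strongly Convex Network Cost Minimization with Shared Smooth Link Costs in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In network cost minimization, the nodes of a network minimize a sum of node costs and link costs, and each link cost is known to one or both of its end nodes. We determine the best possible exponent of linear convergence per communication round on every connected network, in the limit of high dimension. The node costs are strongly convex, with no prescribed smoothness, and the link costs are convex with Lipschitz continuous gradients. The exponent is the value of an explicit convex program. It is approached by a linearized alternating direction method of multipliers (ADMM) in which both ends of a link simulate one virtual agent, placed at an optimized position between them. No randomized protocol does better, even with unlimited local computation, messages of any length subexponential in the dimension, and all shared costs revealed to the whole network. The results extend to costs that couple any number of nodes, provided that each such cost is known either to all the nodes it couples or to a single node. For uniform constants, we obtain closed forms on regular and star networks and identify the graph invariant that gives the leading constant for ill-conditioned problems.
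\end{abstract}

\section{Introduction}

Many tasks in networked estimation, learning and control give each agent its own decision vector and couple the vectors of neighboring agents. Multitask adaptation \cite{chen} and collaborative learning of personalized models \cite{van} are two examples. When communication is slow compared with local computation, the running time is set by the number of communication rounds. The basic question is then by what factor the error can be reduced per round.

Two lines of research bear on this question. The first gives lower bounds on rounds and algorithms of matching order. For consensus optimization, such results appear in \cite{arjevani,scaman,kovalev}. For personalized models with a quadratic coupling, they appear in \cite{hanzely} for the centralized setting and in \cite{sadiev} for networks. These multi-round lower bounds restrict how iterates are generated, typically to linear spans, and they leave constant or logarithmic gaps. The network bounds in terms of the spectral gap are proved on specially chosen graphs. The second line seeks exact rates. These are known for the oracle complexity of a single function \cite{drori} and for particular splitting methods applied to two functions \cite{giselsson,briceno}. Other measures of communication have also been studied, such as the total number of bits \cite{alistarh} and the number of messages per iteration \cite{lin}.

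Cao and Liu \cite{cao} formulated the network cost minimization problem with general link costs. They proposed a distributed linearized ADMM (DLADMM), proved its linear convergence under strong convexity, and explored the influence of the topology by simulation. Their problem has a feature that is absent from the usual model of private local costs. A link cost, such as a similarity penalty or an interference term, is often known at both ends of its link. Such a \emph{shared} cost has no definite location. Its two holders can both evaluate it, but at any moment they have different information about where to do so. It is therefore unclear how a protocol should use the duplicated knowledge, and what that knowledge is worth.

In this paper, we answer both questions exactly. Suppose node $i$ has a $\tau_i$-strongly convex cost, and each link $e$ carries one shared convex cost with an $L_e$-Lipschitz gradient. In high dimension, and with no smoothness prescribed for the node costs, the smallest worst-case error after $k$ rounds is $e^{-(\theta^*+o(1))k}$, where
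\begin{align}\label{intro}
\theta^*=\max_{\tau_{ie}\geq0,\ \sum_{e}\tau_{ie}=\tau_i}\ \min_{e=\{i,j\}}\left(\arcsinh\sqrt{\tau_{ie}/L_e}+\arcsinh\sqrt{\tau_{je}/L_e}\right).
\end{align}
Thus each node divides its strong convexity among its links, and the weakest link sets the rate. Under these assumptions on the costs, our contributions are as follows.

\begin{itemize}
\item We extend \eqref{intro} to a convex program that covers any mixture of shared and private link costs. It also covers costs that couple any set of nodes and are known to all of them or to a single node.
\item We develop a virtual-agent linearized ADMM (VLADMM) with exponent $(1-\varepsilon)\theta^*$, for any $\varepsilon\in(0,1/2]$ and in every dimension. It uses proximal steps on the node costs, gradients of the link costs, and a number of vectors per round that is independent of the dimension and the target accuracy.
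\item We prove that no randomized protocol exceeds $\theta^*$ once the dimension is large compared with $k^3$ times the logarithm of the message length. No span or oracle assumption is made. The bound loses at most a factor $\sqrt{1+\eta}$ in the exponent if the node costs must be smooth with constants of order $1/\eta$. When their smoothness constants are small, $\theta^*$ is still approached but need not be optimal.
\item For uniform constants, we compute $\theta^*$ on regular and star networks and determine its leading term on every network as the conditioning worsens.
\end{itemize}

Several ingredients come from earlier work. Passing wave variables through a delay is a standard device in teleoperation \cite{niemeyer}, and it has been used to make distributed optimization tolerate delays \cite{hatanaka}. Unequal penalties on the two sides of an interface occur in optimized Schwarz methods \cite{gander}. For one strongly convex and one smooth function, the factor $\exp(-2\arcsinh\sqrt{\tau/L})$ is the Peaceman--Rachford rate of \cite{briceno}. Our linearization adapts the primal-dual form of acceleration in \cite{lan}. The converse combines the chain principle of \cite{nesterov} with pointer chasing \cite{nisan} and planted agreement between pointers, in the spirit of \cite{assadi}. To our knowledge, the optimized placement of shared costs, the resulting exponent and the matching instances are new.

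Section II states the problem and develops the VLADMM. Section III proves the rate and its converse. Section IV evaluates the exponent on particular networks, and Section V concludes.

\section{Problem Statement and Algorithm Development}
We first specify the costs and who knows them, and define the exponent. We then recall a symmetric form of the ADMM and derive the VLADMM from it.

\subsection{The Statement of the Problem}
Take a connected undirected network with $n$ nodes. Let $\Omega_i$ be the set of neighbors of node $i$, let $K$ be the maximum degree, and let $\ell_{ij}$ be the hop distance. Node $i$ has a variable $\x_i\in\mathbb{R}^p$. All norms are Euclidean. The problem of \cite{cao} is
\begin{align}\label{NCM}
\text{Minimize}~\sum_{i=1}^nf_i(\x_i)+\sum_{i=1}^n\sum_{j\in\Omega_i}g_{ij}(\x_i,\x_j).
\end{align}
We treat the more general problem
\begin{align}\label{general}
\text{Minimize}~\sum_{i=1}^nf_i(\x_i)+\sum_{e\in\mathcal{E}}g_e\big((\x_i)_{i\in S_e}\big),
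\end{align}
where $\mathcal{E}$ is a finite set of \emph{coupling costs}, each with a nonempty scope $S_e$ of nodes. We write $e\ni i$ for $i\in S_e$.

\begin{assump}
Each $f_i:\mathbb{R}^p\to\mathbb{R}\cup\{+\infty\}$ is proper, closed and $\tau_i$-strongly convex, with $\tau_i>0$. It is known only to node $i$.
\end{assump}
\begin{assump}
Each $g_e$ is convex and has an $L_e$-Lipschitz gradient, with $L_e>0$.
\end{assump}
\begin{assump}
Each $g_e$ is either \emph{shared}, that is, known to all nodes of $S_e$, or \emph{private}, that is, known to a single holder $o(e)$.
\end{assump}

The network, the scopes, the knowledge pattern and the constants $\tau_i,L_e$ are known to everyone. We call them the \emph{public data}. Let $\x^*$ be the minimizer, and define
\begin{align*}
R^2=\|\x^*\|^2+\sum_e\|\nabla g_e(\mathbf{0})\|^2,\qquad \bar L_i=\sum_{e\ni i}L_e,\qquad\kappa=\max\Big\{1,\max_i\bar L_i/\tau_i\Big\}.
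\end{align*}

A \emph{protocol} runs in synchronous rounds. In each round, every node sends one message to each neighbor. A message may depend in any way on the costs its sender knows, the messages received earlier, and private or public random coins. After $k$ rounds, node $i$ outputs an estimate $\hat\x_i$.

To define the exponent, we attach \emph{routes} to each coupling cost.
\begin{itemize}
\item A shared cost $e$ has a route $r=(e,i,j)$ of length $\ell_r=\ell_{ij}$ for each ordered pair of distinct $i,j\in S_e$.
\item A private cost $e$ has a route $r=(e,i,i)$ of length $\ell_r=2\ell_{i,o(e)}$ for each $i\in S_e\setminus\{o(e)\}$.
\end{itemize}
If there is no route, the problem needs no communication, so we assume that there is one. Let $\theta^*$ be the optimal value of the following convex program in $\theta$ and $(s_{ei})_{e\ni i}$:
\begin{align}
\text{Maximize}~~&\theta\label{program}\\
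\text{s.t.}~~&\sum_{e\ni i}L_e\sinh^2s_{ei}\leq\tau_i\quad\text{for every node }i,\label{budget}\\
&s_{ei}+s_{ej}\geq\theta\ell_r\quad\text{for every route }r=(e,i,j).\label{route}
\end{align}
The maximum is attained, and $0<\theta^*<\infty$. Taking absolute values, we may choose an optimal solution with $s_{ei}\geq0$. With one shared cost per link, the substitution $\tau_{ie}=L_e\sinh^2s_{ei}$ gives \eqref{intro}.

\begin{rem}
For a cost on a link, Assumption 3 covers every way in which the end nodes can know it. The DLADMM of \cite{cao} evaluates $g_{ij}$ only at node $i$, so it treats all link costs as private.
\end{rem}

\subsection{Preliminaries of ADMM}
To minimize $f(\x)+g(\w)$ subject to $\x=\w$, consider the iteration
\begin{align*}
\x&\leftarrow\arg\min_\x f(\x)+\tfrac\beta2\|\x\|^2-\ip{\bb}{\x},&\ba&\leftarrow(\alpha+\beta)\x-\bb,\\
\w&\leftarrow\arg\min_\w g(\w)+\tfrac\alpha2\|\w\|^2-\ip{\ba}{\w},&\bb&\leftarrow(\alpha+\beta)\w-\ba.
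\end{align*}
For $\alpha=\beta$, this is the Peaceman--Rachford form of the ADMM, in which the multiplier is updated after both primal steps. The two sides interact only through the signals $\ba$ and $\bb$. We will delay these signals and match the two penalties to the delay.

\subsection{Development of the Virtual-Agent Linearized ADMM (VLADMM)}
We give each coupling cost $e$ to a virtual agent and regard $s_{ei}/\theta^*$ as its distance from node $i$. To realize fractional distances, we divide each round into $N$ \emph{ticks}. Fix $\varepsilon\in(0,1/2]$ and an optimal solution $s\geq0$ of \eqref{program}. Set
\begin{gather*}
\theta=(1-\varepsilon)\theta^*,\qquad N=\lceil1200\sqrt\kappa\,\theta/\varepsilon^2\rceil,\qquad h=\theta/N,\qquad q=e^{-2h},\\
\nu=1/q-1,\qquad c=16\nu/\varepsilon,\qquad\gamma=2/c,\qquad\zeta=c\nu,\qquad\hat L_e=(1+\varepsilon/2)L_e.
\end{gather*}
The delay and the penalties between node $i$ and agent $e$ are
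\begin{align*}
m_{ei}=\lfloor Ns_{ei}/\theta^*\rfloor+1,\qquad\alpha_{ei}=\tfrac{\hat L_e}2(q^{-m_{ei}}-1),\qquad\beta_{ei}=\tfrac{\hat L_e}2(1-q^{m_{ei}}).
\end{align*}
All variables are zero at ticks $t\leq0$.

\subsubsection{Updating $\x$ and $\ba$}
At tick $t\geq1$, node $i$ computes
\begin{align}
\x_i^t&=\arg\min_{\x_i}f_i(\x_i)+\sum_{e\ni i}\Big[\frac{\beta_{ei}-\zeta L_e}2\|\x_i\|^2-\ip{\bb_{ei}^{t-m_{ei}}}{\x_i}\Big],\label{xup}\\
\ba_{ei}^t&=(\alpha_{ei}+\beta_{ei})\x_i^t-\bb_{ei}^{t-m_{ei}}.\label{aup}
\end{align}

\subsubsection{Updating $\z$, $\w$ and $\bb$}
Agent $e$ keeps copies $\w_e=(\w_{ei})_{i\in S_e}$ of its variables and an averaged point $\z_e$, at which $g_e$ is linearized. With $\nabla_i$ the gradient in the block of node $i$, it computes
\begin{align}
\z_e^t&=\frac{\gamma\z_e^{t-1}+\w_e^{t-1}+q(\w_e^{t-1}-\w_e^{t-2})}{1+\gamma},\label{zup}\\
\w_{ei}^t&=\frac{\ba_{ei}^{t-m_{ei}}+cL_e\w_{ei}^{t-1}-\nabla_ig_e(\z_e^t)}{\alpha_{ei}+(c+\zeta)L_e},\label{wup}\\
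\bb_{ei}^t&=(\alpha_{ei}+\beta_{ei})\w_{ei}^t-\ba_{ei}^{t-m_{ei}}.\label{bup}
\end{align}

\subsubsection{Simulating the virtual agents}
Ticks $kN+1,\dots,(k+1)N$ are executed after round $k$, for $k\geq0$, and signals are forwarded along shortest paths. A signal produced at tick $t$ is therefore available at distance $\ell$ by tick $t+N\ell$.

The agent of a private cost is run by its holder. This is possible because \eqref{route} gives $m_{ei}>N\ell_{i,o(e)}$.

The agent of a shared cost is simulated by \emph{every} node $i\in S_e$, with a lag of $m_{ei}$ ticks. At tick $t$, node $i$ executes step $t-m_{ei}$ of the agent, which needs $\ba_{ej}$ only up to tick $t-m_{ei}-m_{ej}$. These signals have arrived, because \eqref{route} gives $m_{ei}+m_{ej}>N\ell_{ij}$. All copies of the agent have the same inputs, so they produce the same sequence. Algorithm \ref{alg} collects the steps.

\begin{algorithm}[!htbp]
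\caption{The VLADMM at node $i$}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\FOR{$t=kN+1,\dots,(k+1)N$}
\STATE For each shared $e\ni i$ with $t>m_{ei}$, execute step $t-m_{ei}$ of \eqref{zup}--\eqref{bup}.
\STATE For each private $e$ with $o(e)=i$, execute step $t$ of \eqref{zup}--\eqref{bup}.
\STATE Compute $\x_i^t$ and $\ba_{ei}^t$, $e\ni i$, by \eqref{xup} and \eqref{aup}.
\ENDFOR
\STATE The estimate after $k$ rounds is $\hat\x_i=\x_i^{(k+1)N}$.
\STATE In round $k+1$, forward the new signals toward the nodes that need them.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}\label{smoothrem}
If $f_i$ has a Lipschitz gradient, then $f_i-\frac{\tau_i}2\|\cdot\|^2$ can be listed as a private coupling cost with scope $\{i\}$ and holder $i$. It then counts in $\kappa$ and $R$. It has no route, so $\theta^*$ is unchanged, and \eqref{xup} becomes a closed-form step.
\end{rem}

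\section{Convergence Analysis}
We begin with three lemmas about the algorithm and use them to establish its rate (Theorem 1). We then prove the converse (Theorem 2) and combine the two (Theorem 3).

\subsection{Preliminaries}
Define $\sigma_{ei}=(\alpha_{ei}-\beta_{ei})/2=\hat L_e\sinh^2(m_{ei}h)$ and the multipliers
\begin{align*}
\y_{ei}^t=\beta_{ei}\x_i^t-\bb_{ei}^{t-m_{ei}},\qquad\bv_{ei}^t=\ba_{ei}^{t-m_{ei}}-\alpha_{ei}\w_{ei}^t.
\end{align*}
Then \eqref{xup} and \eqref{wup} read
\begin{align}
\mathbf{0}&\in\partial f_i(\x_i^t)-\zeta\bar L_i\x_i^t+\sum_{e\ni i}\y_{ei}^t,\label{nodeopt}\\
\bv_e^t&=\nabla g_e(\z_e^t)+cL_e(\w_e^t-\w_e^{t-1})+\zeta L_e\w_e^t.\label{linkopt}
\end{align}
The iteration has the fixed point given by $\x^*$ and
\begin{gather*}
\w_{ei}^*=\z_{ei}^*=\x_i^*,\qquad\y_{ei}^*=\bv_{ei}^*=\nabla_ig_e(\w_e^*)+\zeta L_e\x_i^*,\\
\ba_{ei}^*=\alpha_{ei}\x_i^*+\y_{ei}^*,\qquad\bb_{ei}^*=\beta_{ei}\x_i^*-\y_{ei}^*.
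\end{gather*}
A tilde denotes the deviation from this point. The letter $C$ denotes constants that depend only on $\varepsilon$ and the public data. Every component of the fixed point has norm at most $CR$.

\begin{lem}\label{lemP}
We have $(1-\varepsilon/8)^{-1}+4c+2\zeta\leq1+\varepsilon/2$ and $\zeta\bar L_i+\sum_{e\ni i}\sigma_{ei}\leq(1-\varepsilon/4)\tau_i$ for all $i$.
\end{lem}
\begin{lem}\label{lemD}
For all $e\ni i$ and $T\geq1$,
\begin{align*}
\sum_{t=1}^Tq^{-t}\Big[\sigma_{ei}\|\tilde\x_i^t\|^2+\ip{\tilde\x_i^t}{\tilde\y_{ei}^t}-\ip{\tilde\w_{ei}^t}{\tilde\bv_{ei}^t}+\|\tilde\bv_{ei}^t\|^2/\hat L_e\Big]\geq-CR^2.
\end{align*}
\end{lem}
\begin{lem}\label{lemL}
For all $e$ and $T\geq1$,
$\sum_{t=1}^Tq^{-t}\big[\ip{\tilde\w_e^t}{\tilde\bv_e^t}-\|\tilde\bv_e^t\|^2/\hat L_e\big]\geq-CR^2$.
\end{lem}
These lemmas are proved in Appendices A, B and C. Lemma \ref{lemD} shows that a delay costs the node an amount $\sigma_{ei}$ of strong convexity, which explains the constraint \eqref{budget}.

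\subsection{Linear Rate of Convergence}
\begin{thm}\label{thm1}
Let Assumptions 1--3 hold and let $\varepsilon\in(0,1/2]$. There is a constant $C$, depending only on $\varepsilon$ and the public data and not on $p$, such that the VLADMM satisfies $\|\x^t-\x^*\|\leq CRe^{-ht}$ at every tick $t\geq1$. In particular, after $k$ rounds,
\begin{align*}
\|\hat\x-\x^*\|\leq CR\,e^{-(1-\varepsilon)\theta^*k}.
\end{align*}
\end{thm}
\begin{proof}
By \eqref{nodeopt} and strong convexity,
$\sum_{e\ni i}\ip{\tilde\x_i^t}{\tilde\y_{ei}^t}\leq-(\tau_i-\zeta\bar L_i)\|\tilde\x_i^t\|^2$.
Add Lemma \ref{lemD} over all pairs $e\ni i$ to Lemma \ref{lemL} over all $e$. The terms in $\tilde\bv$ cancel, and we obtain
\begin{align*}
\sum_{t=1}^Tq^{-t}\sum_i\Big(\tau_i-\zeta\bar L_i-\sum_{e\ni i}\sigma_{ei}\Big)\|\tilde\x_i^t\|^2\leq CR^2.
\end{align*}
By Lemma \ref{lemP}, each coefficient in parentheses is at least $\varepsilon\tau_i/4$. Keep the term $t=T$, and use $q=e^{-2h}$ and $Nh=(1-\varepsilon)\theta^*$.
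\end{proof}

\begin{rem}
For link costs known to one or both end nodes, every route has length at most $2$. Hence $\theta^*\geq\arcsinh(\kappa^{-1/2})$ and $1/h=O(\varepsilon^{-2}\sqrt\kappa)$. Error $\xi R$ is then reached in $O(\varepsilon^{-2}\sqrt\kappa\log(C/\xi))$ ticks. In a tick, each cost needs one gradient per holder and one vector in each direction of its link. For fixed $\varepsilon$, the gradient count and the traffic per decade of accuracy thus have the same order as for the accelerated proximal gradient method \cite{composite}.
\end{rem}

\begin{rem}\label{bits}
Finite messages suffice. The updates are Lipschitz maps with constants independent of $p$. So for $R\leq1$, all signals in the first $k$ rounds have norm at most $C^{k+1}$, and perturbations grow by at most such a factor. Round each signal $\ba,\bb$ before any node uses it, so that the copies of an agent remain identical. With $O(k+\log p)$ bits per coordinate, Theorem \ref{thm1} then holds with a larger constant.
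\end{rem}

\subsection{The Converse}
The hard instances rest on two lemmas. The first encodes an arbitrary map between exponentially many labels in a convex function. A \emph{graded code} is a family of unit vectors $\bu_\lambda(z)$, indexed by consecutive integer levels $\lambda$ and labels $z\in\mathcal{Z}$, with two properties. Distinct vectors of one level have inner product at most $1/2$. Moreover, each such inner product is at most every such inner product at a higher level.

\begin{lem}\label{lemG}
(a) A graded code with $\Lambda$ levels and $|\mathcal{Z}|\geq2$ labels exists in dimension $\lceil64\Lambda^2\ln|\mathcal{Z}|\rceil+1$.

(b) Let $\lambda<\lambda'$, and let $\Phi$ map a subset of $\mathcal{Z}$ into $\mathcal{Z}$. Let $X,X',Y,Y'>0$, and let the weights $M,M'$ be both positive and finite or both infinite, with
\begin{align}\label{match}
Y(X-Y/M)=Y'(X'+Y'/M').
\end{align}
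Define the cone and the function
\begin{align*}
\mathcal{C}&=\{(\w,\w'):Y\ip{\bu_\lambda(z)}{\w}\leq Y'\ip{\bu_{\lambda'}(\Phi z)}{\w'}\text{ for all }z\text{ in the domain of }\Phi\},\\
\psi(\x,\x')&=\min_{(\w,\w')\in\mathcal{C}}\tfrac M2\|\x-\w\|^2+\tfrac{M'}2\|\x'-\w'\|^2,
\end{align*}
where $\psi$ is the indicator of $\mathcal{C}$ if the weights are infinite. Then, for every $z$ in the domain of $\Phi$,
\begin{align*}
\big(Y\bu_\lambda(z),-Y'\bu_{\lambda'}(\Phi z)\big)\in\partial\psi\big(X\bu_\lambda(z),X'\bu_{\lambda'}(\Phi z)\big).
\end{align*}
\end{lem}
\begin{proof}
See Appendix D.
\end{proof}

The second lemma concerns a communication problem. Fix $k$, $J$ and a finite integer interval $\mathcal{T}$ that contains $0$ and ends at $k+1$. For each node $i$, let the \emph{pointers} $P_{i,t}$, $t\geq1$, be independent and uniform in $[J]=\{1,\dots,J\}$, independently across nodes. Let $P_{i,t}=1$ for $t\leq0$, and put
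\begin{align*}
Q_{i,t}=(P_{j,t+\ell_{ij}})_{j\neq i}.
\end{align*}
For each $t\in\mathcal{T}$, node $i$ receives a \emph{table} $T_{i,t}:[J]\to[J]^{n-1}$. Its entry $T_{i,t}(P_{i,t})$ equals $Q_{i,t}$, and all other entries are independent and uniform. A node that knows its current pointer can thus look up a later pointer of every other node, but none of its own.

\begin{lem}\label{lemH}
Let $J=10^8n^4(k+1)^4B$, and suppose each node receives only its tables. After $k$ rounds of any randomized protocol with $B$-bit messages, any given node $i$ guesses $P_{i,k+1}$ with probability at most $1/10$.
\end{lem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{thm}\label{thm2}
Fix the public data and $\eta\in[0,1]$. There are constants $c_0,C_0>0$ with the following property. Let $k\geq0$ and $B\geq1$ be integers, and let $p\geq C_0(k+1)^3\ln(2(k+1)B)$. For every randomized $k$-round protocol with $B$-bit messages, there is an instance satisfying Assumptions 1--3 with $R\leq1$ on which
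\begin{align*}
\|\hat\x-\x^*\|\geq c_0\,e^{-\sqrt{1+\eta}\,\theta^*k}
\end{align*}
with probability at least $9/10$. The shared costs can be chosen independently of the protocol and revealed to all nodes. If $\eta>0$, each $f_i$ has a Lipschitz gradient with constant $9(\tau_i+\bar L_i)/\eta$.
\end{thm}
\begin{proof}
See Appendix F.
\end{proof}

\subsection{The Exact Rate}
\begin{thm}\label{thm3}
Fix the public data and a message length $B(p)\geq p^2$ with $\ln B(p)=o(p)$. Let $E(k,p)$ be the infimum of the numbers $\xi$ for which some $k$-round protocol with $B(p)$-bit messages achieves $\|\hat\x-\x^*\|\leq\xi$, with probability at least $1/2$, on every instance satisfying Assumptions 1--3 with $R\leq1$. Then
\begin{align*}
\lim_{k\to\infty}-\frac1k\ln\Big(\limsup_{p\to\infty}E(k,p)\Big)=\theta^*.
\end{align*}
\end{thm}
\begin{proof}
Fix $k$ and $\varepsilon$. For large $p$, the messages of Remark \ref{bits} fit in $B(p)$ bits, and the dimension condition of Theorem \ref{thm2} holds. Taking $\eta=0$ gives
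$c_0e^{-\theta^*k}\leq E(k,p)\leq Ce^{-(1-\varepsilon)\theta^*k}$.
Let $p\to\infty$, then $k\to\infty$, and finally $\varepsilon\to0$.
\end{proof}

\section{Evaluation of the Exponent}
Unless stated otherwise, this section concerns problem \eqref{NCM} with $\tau_i=\tau$ and with gradient Lipschitz constant $L$ for every $g_{ij}$. Each link therefore carries two costs. Every value of $\theta^*$ below is optimal in the sense of Theorem \ref{thm3}.

\subsection{Comparison between Private and Shared Link Costs}
If $g_{ij}$ is known only to node $i$, then \eqref{route} forces $s_{ej}\geq\theta$ for $e=(i,j)$. Hence, on every network,
\begin{align}\label{private}
\theta^*_{\mathrm{private}}=\arcsinh\sqrt{\tau/(KL)}.
\end{align}
If all link costs are shared, convexity lets us use the same $s$ for the two costs on a link. So \eqref{intro} applies with $L_e=2L$. Suppose every link joins a node of degree $K_1$ to a node of degree $K_2$. Then
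\begin{align}\label{bireg}
\theta^*_{\mathrm{shared}}=\arcsinh\sqrt{\tau/(2K_1L)}+\arcsinh\sqrt{\tau/(2K_2L)}.
\end{align}
Indeed, dividing $\tau$ evenly attains this value. No division does better, as one sees by averaging over the links and using the concavity of $\arcsinh\sqrt{\cdot}$. As $L/\tau\to\infty$, sharing improves the exponent by a factor $\sqrt2$ on regular networks and by a factor $(1+\sqrt K)/\sqrt2$ on a star.

\subsection{Impact of Network Topology}
For shared link costs, the leading constant is given by the graph invariant
\begin{align*}
\chi=\max_{\omega\geq0,\ \sum_i\omega_i=1}\ \sum_{\text{links }\{i,j\}}\frac{\omega_i\omega_j}{\omega_i+\omega_j},\qquad\text{with }0/0=0.
\end{align*}

\begin{prop}
On every connected network,
\begin{align*}
\arcsinh\sqrt{\tau/(2\chi L)}\leq\theta^*_{\mathrm{shared}}\leq\sqrt{\tau/(2\chi L)}.
\end{align*}
Moreover, $\delta/2\leq\chi\leq\min\{\delta,\lambda_{\max}/4\}$, where $\delta$ is the largest ratio of links to nodes in a subgraph and $\lambda_{\max}$ is the spectral radius of the adjacency matrix.
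\end{prop}
\begin{proof}
We may write $s=\theta d_{ij}$ at the end $i$ of link $\{i,j\}$, with $d_{ij}\geq0$ and $d_{ij}+d_{ji}=1$. The minimum of $\omega_id_{ij}^2+\omega_jd_{ji}^2$ is $\omega_i\omega_j/(\omega_i+\omega_j)$. So the minimax theorem gives $\chi=\min_d\max_i\sum_{j\in\Omega_i}d_{ij}^2$. The first claim follows from \eqref{budget} and $\theta d\leq\sinh(\theta d)\leq d\sinh\theta$ for $d\in[0,1]$.

Uniform weights on a densest subgraph give $\chi\geq\delta/2$. Bounding each term by $\min\{\omega_i,\omega_j\}$ and integrating over the level sets of $\omega$, as in \cite{charikar}, gives $\chi\leq\delta$. Bounding it by $\sqrt{\omega_i\omega_j}/2$ gives $\chi\leq\lambda_{\max}/4$.
\end{proof}

As $L/\tau\to\infty$, the number of rounds per factor $e$ of accuracy is therefore asymptotic to $\sqrt{KL/\tau}$ for private costs and to $\sqrt{2\chi L/\tau}$ for shared costs. For three topologies considered in \cite{cao}, the two factors are as follows.
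\begin{center}
\begin{tabular}{l|c|c}
Network ($n\geq3$)&Private: $K$&Shared: $2\chi$\\\hline
Line&$2$&between $1-1/n$ and $1$\\
Star&$n-1$&$2(n-1)/(1+\sqrt{n-1})^2$\\
Complete&$n-1$&$(n-1)/2$
\end{tabular}
\end{center}

\subsection{Impact of Network Connectivity}
The program \eqref{program} involves the network only through the route lengths. For link costs, an additional communication channel that carries no cost therefore leaves $\theta^*$ unchanged. An additional link cost can only decrease it. The latter agrees with the slowdown on denser networks observed in \cite{cao}, although their test problem falls outside Assumption 1.

Distances matter when a cost couples remote nodes. Suppose a single cost with constant $L$ couples all nodes. If it is shared, then $\theta^*=2\arcsinh\sqrt{\tau/L}/\mathrm{diam}$, where $\mathrm{diam}$ is the diameter of the network. If it is private to a best-placed holder, then $\theta^*=\arcsinh\sqrt{\tau/L}/\mathrm{rad}$, where $\mathrm{rad}$ is the radius.

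\subsection{Impact of Strongly Convex Link Costs}
The linear rate in \cite{cao} assumes that every $g_{ij}$ is also $\tau$-strongly convex. Let $L>\tau$. Moving the quadratic parts into the node costs replaces $\tau_i$ by $(1+2|\Omega_i|)\tau$ and $L$ by $L-\tau$. For private link costs, this gives
\begin{align*}
\theta^*=\arcsinh\sqrt{(2+1/K)\,\tau/(L-\tau)}.
\end{align*}
By comparison, the exponent per iteration guaranteed by Theorem 2 of \cite{cao} is below $2\tau^2/(KL)^2$. That theorem also assumes $L$-smooth node costs. On that smaller class, the VLADMM retains its guarantee, but we do not claim that it is optimal.

\section{Conclusions}
We have determined the optimal exponent per round of high-dimensional network cost minimization, for strongly convex node costs of unrestricted smoothness and smooth convex coupling costs that are shared or private. One convex program gives both sides of the result. Its primal solution places the virtual agents of a linearized ADMM, and its multipliers define instances that are hard for all protocols with subexponential messages. The exact exponent remains open when shared costs are combined with a small prescribed smoothness constant for the node costs. It is also open for knowledge patterns outside Assumption 3.

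\section*{Appendix A\\Proof of Lemma \ref{lemP}}
We have $h\leq\varepsilon^2/(1200\sqrt\kappa)$ and $\nu\leq3h$. Hence $\zeta\leq c\leq\varepsilon/25$ and $\zeta\leq144h^2/\varepsilon$. Since $(1-\varepsilon/8)^{-1}\leq1+\varepsilon/4$, the first claim follows.

Next, $m_{ei}h\leq(1-\varepsilon)s_{ei}+h$. By the convexity of $\sinh^2$,
\begin{align*}
\sinh^2(m_{ei}h)\leq(1-\varepsilon)\sinh^2s_{ei}+\varepsilon\sinh^2(h/\varepsilon)\leq(1-\varepsilon)\sinh^2s_{ei}+2h^2/\varepsilon.
\end{align*}
Using \eqref{budget} and $\bar L_i\leq\kappa\tau_i$, we get
\begin{align*}
\frac1{\tau_i}\Big(\zeta\bar L_i+\sum_{e\ni i}\sigma_{ei}\Big)\leq(1+\varepsilon/2)(1-\varepsilon)+147\kappa h^2/\varepsilon\leq1-\varepsilon/4.
\end{align*}

\section*{Appendix B\\Proof of Lemma \ref{lemD}}
We drop the indices $e,i$ and the tildes. By \eqref{aup} and \eqref{bup},
\begin{align*}
\ba^t=\alpha\x^t+\y^t,\qquad\bb^{t-m}=\beta\x^t-\y^t,\qquad\ba^{t-m}=\alpha\w^t+\bv^t,\qquad\bb^t=\beta\w^t-\bv^t.
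\end{align*}
The penalties satisfy $\beta=q^m\alpha$ and $q^{-m}-q^m=2(\alpha+\beta)/\hat L$. Expanding the squares gives
\begin{align*}
\|\ba^t\|^2-\|\bb^{t-m}\|^2&=2(\alpha+\beta)\big[\sigma\|\x^t\|^2+\ip{\x^t}{\y^t}\big],\\
q^m\|\ba^{t-m}\|^2-q^{-m}\|\bb^t\|^2&=2(\alpha+\beta)\big[\ip{\w^t}{\bv^t}-\|\bv^t\|^2/\hat L\big].
\end{align*}
Let $W^t=q^{-t}(\|\ba^t\|^2+q^{-m}\|\bb^t\|^2)\geq0$. Subtracting the two identities shows that the $t$-th summand in the lemma is $(W^t-W^{t-m})/(2\alpha+2\beta)$. The sum is thus at least $-\sum_{t=1-m}^0W^t/(2\alpha+2\beta)\geq-CR^2$.

\section*{Appendix C\\Proof of Lemma \ref{lemL}}
We drop the index $e$ and the tildes. Define
\begin{align*}
\phi(\z)=\big[g(\w^*+\z)-g(\w^*)-\ip{\nabla g(\w^*)}{\z}\big]/L.
\end{align*}
This function is convex with a $1$-Lipschitz gradient, and $\phi$ and $\nabla\phi$ vanish at $\mathbf{0}$. Put $\phi^t=\phi(\z^t)$ and $\br^t=\nabla\phi(\z^t)$, and let $\Delta$ denote the backward difference. Equations \eqref{linkopt} and \eqref{zup} become
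\begin{align}\label{two}
\bv^t/L=\br^t+c\Delta\w^t+\zeta\w^t,\qquad\w^t=\z^t+\gamma\Delta\z^t+\Delta\w^t-q\Delta\w^{t-1}.
\end{align}
The standard inequality $\phi(\z')\geq\phi(\z)+\ip{\nabla\phi(\z)}{\z'-\z}+\frac12\|\nabla\phi(\z')-\nabla\phi(\z)\|^2$ \cite[Theorem 2.1.5]{nesterov} yields
\begin{align}\label{three}
\ip{\Delta\z^t}{\br^t}\geq\phi^t-\phi^{t-1}+\tfrac12\|\Delta\br^t\|^2,\qquad\phi^t\geq\tfrac12\|\br^t\|^2,\qquad\ip{\z^t}{\br^t}\geq\phi^t+\tfrac12\|\br^t\|^2.
\end{align}
Define
\begin{align*}
V^t=\frac\gamma q\phi^t+\ip{\Delta\w^t}{\br^t}+\frac1{2\gamma}\|\Delta\w^t\|^2+\frac c{2q}\|\w^t\|^2.
\end{align*}
The second inequality in \eqref{three} gives $V^t\geq0$, and the initialization gives $V^0\leq CR^2$.

Since $q\ip{\Delta\w^{t-1}}{\Delta\br^t}\leq\frac\gamma2\|\Delta\br^t\|^2+\frac q{2\gamma}\|\Delta\w^{t-1}\|^2$, equations \eqref{two} and \eqref{three} imply
\begin{align*}
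\ip{\w^t}{\br^t}\geq\ip{\z^t}{\br^t}+\gamma(\phi^t-\phi^{t-1})+\ip{\Delta\w^t}{\br^t}-q\ip{\Delta\w^{t-1}}{\br^{t-1}}-\frac q{2\gamma}\|\Delta\w^{t-1}\|^2.
\end{align*}
Also, $2\ip{\w^t}{\Delta\w^t}=\|\w^t\|^2-\|\w^{t-1}\|^2+\|\Delta\w^t\|^2$. Using $\gamma\nu=\varepsilon/8$, $\gamma c=2$ and $\zeta=c\nu$, we obtain
\begin{align*}
\ip{\w^t}{\bv^t/L}-(V^t-qV^{t-1})&\geq\ip{\z^t}{\br^t}-\frac\varepsilon8\phi^t+\frac c4\|\Delta\w^t\|^2+\frac\zeta2\|\w^t\|^2\\
&\geq\Big(1-\frac\varepsilon8\Big)\|\br^t\|^2+\frac{\|c\Delta\w^t\|^2}{4c}+\frac{\|\zeta\w^t\|^2}{2\zeta}\\
&\geq\frac{\|\bv^t/L\|^2}{1+\varepsilon/2}.
\end{align*}
The last step is the Cauchy--Schwarz inequality with Lemma \ref{lemP}. Multiplying by $Lq^{-t}$ and summing bounds the sum in the lemma below by $L(q^{-T}V^T-V^0)\geq-CR^2$.

\section*{Appendix D\\Proof of Lemma \ref{lemG}}
(a) Let $\varrho=1/(4\Lambda)$ and $d=\lceil4\varrho^{-2}\ln|\mathcal{Z}|\rceil$. Draw normalized random sign vectors $\bu(z)\in\mathbb{R}^d$. By Hoeffding's inequality, a given pair has inner product exceeding $\varrho$ in absolute value with probability at most $2e^{-d\varrho^2/2}\leq2/|\mathcal{Z}|^2$. So for some draw, no pair does. Number the levels $0,\dots,\Lambda-1$ and set
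\begin{align*}
\bu_\lambda(z)=\big(\sqrt{1-2\varrho\lambda}\,\bu(z),\ \sqrt{2\varrho\lambda}\big).
\end{align*}
Inner products of distinct vectors at level $\lambda$ lie in $[(2\lambda-1)\varrho,(2\lambda+1)\varrho]$. Both properties follow.

(b) Put $\w=(X-Y/M)\bu_\lambda(z)$ and $\w'=(X'+Y'/M')\bu_{\lambda'}(\Phi z)$. Both sides of \eqref{match} are equal and positive. So the constraint of $\mathcal{C}$ with label $z'$ reads
\begin{align*}
\ip{\bu_\lambda(z')}{\bu_\lambda(z)}\leq\ip{\bu_{\lambda'}(\Phi z')}{\bu_{\lambda'}(\Phi z)}.
\end{align*}
If $\Phi z'=\Phi z$, the right side is $1$. Otherwise $z'\neq z$, and the inequality holds because the code is graded. For $z'=z$, it is an equality. Hence $(\w,\w')\in\mathcal{C}$, and $(Y\bu_\lambda(z),-Y'\bu_{\lambda'}(\Phi z))$ is an outward normal there. This settles the case of infinite weights. For finite weights, this normal equals $(M(\x-\w),M'(\x'-\w'))$ at the stated point $(\x,\x')$. Thus $(\w,\w')$ attains the minimum defining $\psi$, and the normal is $\nabla\psi(\x,\x')$.

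\section*{Appendix E\\Proof of Lemma \ref{lemH}}
By averaging, we may fix the random coins. We may also let every node output a guess. At stage $r\in\{0,\dots,k\}$, the \emph{history} $H$ of node $i$ consists of the messages it sent and received in the first $r$ rounds. Its \emph{emission} $O$ consists of its messages in round $r+1$, or of its guess if $r=k$. At each stage, there are at most $\mathcal{H}=2^{2nkB}J$ pairs $(H,O)$.

Let $\mathcal{S}_i(H)$ be the event that the tables of node $i$ make it send the messages recorded in $H$ when it is fed the incoming messages recorded in $H$. Define $\mathcal{S}_i(H,O)$ similarly. These events depend only on the tables of node $i$.

\emph{The real process.} Given the collection $\mathbf{P}$ of all pointers, the tables of different nodes are independent. A transcript occurs exactly when the corresponding events $\mathcal{S}_i(H)$ all occur. Given $\mathbf{P}$ and the transcript so far, the emissions are therefore independent, with laws
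\begin{align*}
\pi_i(O)=\Pr[\mathcal{S}_i(H,O)\mid\mathcal{S}_i(H),\mathbf{P}].
\end{align*}

\emph{The ideal process.} Let $\mathcal{K}_{i,r}=(P_{j,t}:t\leq r+\ell_{ij})$. In the ideal process, the pointers are drawn as before, but node $i$ draws its emission with a fresh seed from
\begin{align*}
\bar\pi_i(O)=\Pr[\mathcal{S}_i(H,O)\mid\mathcal{S}_i(H),\mathcal{K}_{i,r}].
\end{align*}
Laws conditioned on null events are defined arbitrarily. By the triangle inequality, $\mathcal{K}_{j,r-1}$ is contained in $\mathcal{K}_{i,r}$ for $j\in\Omega_i\cup\{i\}$. By induction, the ideal history and emission of node $i$ at stage $r$ are functions of $\mathcal{K}_{i,r}$ and the seeds.

The vector $F=(P_{i,t},Q_{i,t})_{r<t\leq k+1}$ consists of distinct random pointers outside $\mathcal{K}_{i,r}$. In the ideal process, it therefore has the uniform law $\mathbb{U}$, independently of $(H,\mathcal{K}_{i,r})$. Likewise, the ideal guess of $P_{i,k+1}$ is correct with probability at most $1/J$.

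\emph{A sampling bound.} Condition on $\mathcal{K}_{i,r}$. The entries of the tables $T_{i,t}$, $t>r$, are then independent and uniform. The pointers $P_{i,t}$, $t>r$, are independent of all the tables of node $i$, and $Q_{i,t}=T_{i,t}(P_{i,t})$.

Now condition on an event $\mathcal{S}$ that is determined by the tables of node $i$ and has probability $A$. The tables with $t>r$ then have divergence at most $\ln(1/A)$ from the uniform law. For any offsets $(z_t)$, the $J$ vectors $(T_{i,t}(z_t+j\bmod J))_{t>r}$, $j\in[J]$, partition their entries. Divergence from a product law is superadditive, so the divergences of these vectors sum to at most $\ln(1/A)$. Averaging over uniform offsets gives
\begin{align}\label{sampling}
\KL\big(\mathrm{law}(F\mid\mathcal{S})\,\|\,\mathbb{U}\big)\leq J^{-1}\ln(1/A).
\end{align}

\emph{Comparing one emission.} Call $H$ \emph{bad} if $\Pr[\mathcal{S}_i(H)\mid\mathcal{K}_{i,r}]<1/(J\mathcal{H})$, and \emph{good} otherwise. A real history $H$ can occur only on $\mathcal{S}_i(H)$. By a union bound, the real history of node $i$ at stage $r$ is bad with probability at most $1/J$.

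Fix $\mathcal{K}_{i,r}$ and a good $H$. Let $\mathbb{Q}$ be the law of $(F,O)$ given $\mathcal{K}_{i,r}$ and $\mathcal{S}_i(H)$. The tables of node $i$ depend on $\mathbf{P}$ only through $(\mathcal{K}_{i,r},F)$. So $\pi_i=\mathbb{Q}(\cdot\mid F)$, and $\bar\pi_i$ is the marginal $\mathbb{Q}_O$. Applying \eqref{sampling} to each event $\mathcal{S}_i(H,O)$ gives
\begin{align*}
\KL(\mathbb{Q}\,\|\,\mathbb{U}\times\mathbb{Q}_O)\leq\frac1J\sum_O\mathbb{Q}_O(O)\ln\frac{J\mathcal{H}}{\mathbb{Q}_O(O)}\leq\frac{\ln(J\mathcal{H}^2)}J.
\end{align*}
By the triangle inequality and Pinsker's inequality,
\begin{align*}
\mathbb{E}_{F\sim\mathbb{U}}\TV(\pi_i,\bar\pi_i)&\leq\TV(\mathbb{U},\mathbb{Q}_F)+\TV(\mathbb{Q},\mathbb{U}\times\mathbb{Q}_O)\\
&\leq2\TV(\mathbb{Q},\mathbb{U}\times\mathbb{Q}_O)\leq\sqrt{(8nkB+6\ln J)/J}=:\xi.
\end{align*}

\emph{Coupling.} Run the two processes with the same pointers, and couple the emissions of each node optimally while the transcripts agree. Consider a first disagreement at a given node and stage. It occurs with a bad history with probability at most $1/J$, by the bound for the real process. It occurs with a good history with probability at most $\xi$, by averaging over the ideal process. The real guess is thus correct with probability at most $1/J+n(k+1)(1/J+\xi)$. Using $\ln J\leq\sqrt J$ and the value of $J$, this is less than $1/10$.

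\section*{Appendix F\\Proof of Theorem \ref{thm2}}
\emph{Multipliers.} Let $(\theta,s)$, with $s\geq0$, solve \eqref{program} with $\tau_i$ replaced by $\tau_i'=(1+\eta)\tau_i$. Dividing $(\theta,s)$ by $\sqrt{1+\eta}$ gives a feasible point of the original program. Hence $\theta\leq\sqrt{1+\eta}\,\theta^*$.

Slater's condition holds, so there are multipliers $\omega_i\geq0$ for \eqref{budget} and $\mu_r\geq0$ for \eqref{route}. A route and its reversal give the same constraint, so we may give them equal multipliers. Stationarity in $s_{ei}$ then reads
\begin{align}\label{kkt}
\omega_iL_e\sinh s_{ei}\cosh s_{ei}=\sum_{r=(e,i,\cdot)}\mu_r=\sum_{r=(e,\cdot,i)}\mu_r.
\end{align}
Call a node or a route \emph{active} if its multiplier is positive. Its constraint is then tight. Stationarity in $\theta$ shows that some route is active. By \eqref{kkt}, an active route $(e,i,j)$ has active ends and $s_{ei},s_{ej}>0$.

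For an active node, put $\Gamma_i=\sum_{e\ni i}L_e\sinh s_{ei}\cosh s_{ei}$. Tightness of its constraint and the Cauchy--Schwarz inequality give
\begin{align}\label{gamma}
\sum_{e\ni i}L_ee^{\pm s_{ei}}\sinh s_{ei}=\Gamma_i\pm\tau_i',\qquad\tau_i'^2<\Gamma_i^2\leq\tau_i'(\tau_i'+\bar L_i).
\end{align}
Let $D=\max_r\ell_r$ and $X_{i,t}=\sqrt{\omega_i}\,e^{-\theta t}$. Rescale $\omega$ and $\mu$ by a common factor so that $2\sum_i\sum_{t\geq1-D}X_{i,t}^2=1$. This preserves \eqref{kkt} and does not depend on $k$.

\emph{Variables.} Draw the pointers and tables of Lemma \ref{lemH} with $\mathcal{T}=\{1-D,\dots,k+1\}$. Take a graded code with levels $2t$ and $2t+1$ for $t\in\mathcal{T}$, and with $J^n$ labels. Identify $[J]$ and $[J]^{n-1}$ with sets of labels.

The variable $\x_i$ consists of two blocks $\x_{i,t}^-,\x_{i,t}^+$ for each $t\in\mathcal{T}$, each having the dimension of the code. By Lemma \ref{lemG}(a), these blocks fit in $\mathbb{R}^p$ if $C_0$ is large enough. Any remaining coordinates appear only in the term $\frac{\tau_i}2\|\x_i\|^2$ below and vanish at the optimum. We will make the minimizer equal to
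\begin{align}\label{planted}
\x_{i,t}^-=X_{i,t}\bu_{2t}(P_{i,t}),\qquad\x_{i,t}^+=X_{i,t}\bu_{2t+1}(Q_{i,t}).
\end{align}

\emph{Coupling costs.} For an active route $r=(e,i,j)$, write $s=s_{ei}$ and $s'=s_{ej}$, and set
\begin{align*}
M_r=\frac{\mu_r}{\omega_i\sinh s\cosh s},\qquad M_r'=\frac{\mu_r}{\omega_j\sinh s'\cosh s'}.
\end{align*}
Whenever $t,t+\ell_r\in\mathcal{T}$, add to $g_e$ the function $\psi(\x_{i,t}^+,\x_{j,t+\ell_r}^-)$ of Lemma \ref{lemG}(b). Use the levels $2t+1$ and $2(t+\ell_r)$, the weights $M_r,M_r'$, and
\begin{align*}
X=X_{i,t},\qquad X'=X_{j,t+\ell_r},\qquad Y=M_re^{-s}\sinh(s)X,\qquad Y'=M_r'e^{s'}\sinh(s')X'.
\end{align*}
Because $s+s'=\theta\ell_r$, both sides of \eqref{match} equal $\mu_re^{-2s-2\theta t}$. The map $\Phi$ depends on the type of the cost:
\begin{itemize}
\item If $e$ is shared, $\Phi(Q)$ is the component $Q_j$.
\item If $e$ is private with holder $o$, so that $j=i$, then $\Phi(Q)$ is the $i$-component of $T_{o,t+\ell_{io}}(Q_o)$.
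\end{itemize}
In both cases, $\Phi(Q_{i,t})=P_{j,t+\ell_r}$. The shared costs do not depend on the tables, and a private cost depends only on the tables of its holder.

Each $\psi$ is convex and differentiable, with $\nabla\psi(\mathbf{0})=\mathbf{0}$. Moreover, $\frac M2\|\x\|^2+\frac{M'}2\|\x'\|^2-\psi$ is convex, being a supremum of affine functions. By \eqref{kkt}, the weights that $g_e$ places on any block sum to at most $L_e$. Thus $\frac{L_e}2\|\cdot\|^2-g_e$ is convex, and Assumption 2 holds.

\emph{Node costs.} Start from $f_i=\frac{\tau_i}2\|\x_i\|^2$. For each active $i$ and each $t\in\mathcal{T}$, add $\psi(\x_{i,t}^-,\x_{i,t}^+)$ with the levels $2t,2t+1$, the map $T_{i,t}$, and
\begin{align*}
X=X'=X_{i,t},\qquad Y=(\Gamma_i+\eta\tau_i)X,\qquad Y'=(\Gamma_i-\eta\tau_i)X,\qquad M=M'=\frac{\Gamma_i^2+\eta^2\tau_i^2}{\eta\tau_i}.
\end{align*}
The weights are infinite if $\eta=0$. Here $Y'>0$ by \eqref{gamma}, and \eqref{match} holds because $X(Y-Y')=2\eta\tau_iX^2=(Y^2+Y'^2)/M$.

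Two kinds of terms replace the routes that leave the interval $\mathcal{T}$. For each active $r=(e,i,j)$ and each $t\in\mathcal{T}$, with $s,s'$ as above, proceed as follows.
\begin{itemize}
\item If $t+\ell_r>k+1$, add $\frac12M_re^{-s}\sinh(s)\|\x_{i,t}^+\|^2$ to $f_i$.
\item If $t-\ell_r<1-D$, add $-M_r'e^{s'}\sinh(s')X_{j,t}\ip{\bu_{2t}(1)}{\x_{j,t}^-}$ to $f_j$. In this case $t\leq0$, so $P_{j,t}=1$.
\end{itemize}
Each $f_i$ depends only on the tables of node $i$ and satisfies Assumption 1. If $\eta>0$, then \eqref{gamma} bounds the weight $M$ by $4(2\tau_i+\bar L_i)/\eta$. The added quadratic terms have curvature at most $\bar L_i/2$. So $\nabla f_i$ is Lipschitz with constant $9(\tau_i+\bar L_i)/\eta$.

\emph{The minimizer.} Evaluate at the point \eqref{planted}. An inactive node has $\x_i=\mathbf{0}$ and meets no active route, so its optimality condition holds. For an active node, Lemma \ref{lemG}(b) gives subgradients that are multiples of the blocks in \eqref{planted}. By \eqref{kkt}, the weights of the active routes of $e$ that enter $i$ sum to $L_e$ when $s_{ei}>0$, and the same is true of those that leave $i$. Including the replacement terms, the total coefficients are
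\begin{align*}
\text{on }\x_{i,t}^-:&\quad\tau_i+(\Gamma_i+\eta\tau_i)-\sum_{e\ni i}L_ee^{s_{ei}}\sinh s_{ei}=0,\\
\text{on }\x_{i,t}^+:&\quad\tau_i-(\Gamma_i-\eta\tau_i)+\sum_{e\ni i}L_ee^{-s_{ei}}\sinh s_{ei}=0,
\end{align*}
by \eqref{gamma}. Hence \eqref{planted} is the minimizer $\x^*$, and $R=\|\x^*\|\leq1$.

\emph{Decoding.} Fix an active node $i$. Distinct code vectors of one level are at distance at least $1$. If $\|\hat\x-\x^*\|<X_{i,k+1}/2$, node $i$ therefore recovers $P_{i,k+1}$ from the code vector nearest to $\hat\x_{i,k+1}^-/X_{i,k+1}$. Every node can construct the costs it knows, as well as all shared costs, from its own tables. By Lemma \ref{lemH}, this event has probability at most $1/10$ over the instance and the coins. It thus has probability at most $1/10$ on some fixed instance. Since $\theta\leq\sqrt{1+\eta}\,\theta^*$, the theorem follows with $c_0=\sqrt{\omega_i}\,e^{-\theta}/2$.

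\end{document}
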